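\documentclass{article}
\title{$A$-Hypergeometric Polynomials \\ and Gaussian Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsmath,amsthm}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\A{{\bar A}}
\newcommand\diag{{\rm diag}}
\newcommand\dett{{\det}'}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

Abstract:
Takayama, Kuriki and Takemura approximated $A$-hypergeometric polynomials by a Gaussian formula in the expected counts of iterative proportional scaling.
For a unimodular matrix $A$ and margins in the interior of its cone, we show that a formula of this type is a lower bound at all positive arguments, once each count in its determinant is increased by less than $1/2$.
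The bound is asymptotically exact, the limit $5/12$ of the increment is optimal, and no bounded increment works for any other $A$.
For two-way contingency tables without structural zeros, we prove that the original formula always underestimates the polynomial.
Its relative error tends to zero along a sequence of such tables, of any sizes, if and only if the sum of the reciprocals of the expected counts tends to zero.

\section{Introduction} \label{sec:intro}

Put $\N=\{0,1,2,\ldots\}$.
Let $A=(a_1,\ldots,a_n)$ be a $d\times n$ integer matrix, $d<n$, whose row space contains ${\bf 1}=(1,\ldots,1)$.
We choose coordinates so that its columns generate $\Z^d$, and call $A$ {\it unimodular} if all its $d\times d$ minors are $0$ or $\pm1$.
Two-way contingency tables, with or without structural zeros, give unimodular matrices.
Throughout the paper $\beta\in\N A\cap{\rm int}(\R_{\ge0}A)$ and $p\in\R_{>0}^n$.
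The $A$-hypergeometric polynomial is
$$ Z=Z(\beta;p)=\sum_{u\in\N^n,\ Au=\beta}\ \prod_{i=1}^n\frac{p_i^{u_i}}{u_i!}. $$
Let the rows of $\A$ form a basis of the lattice ${\rm Ker}\,A\cap\Z^n$.
Exactly one $m\in\R_{>0}^n$ satisfies $Am=\beta$ and $\A\log m=\A\log p$.
It is computed by iterative proportional scaling (IPS), and its entries are the {\it expected counts}.
Put $M=\diag(m_i)$ and
\begin{equation} \label{eq:Zhat}
 \widehat Z=\widehat Z(\beta;p)=\frac{(2\pi)^{(n-d)/2}}{\det(\A M^{-1}\A^T)^{1/2}}\prod_{i=1}^n\frac{p_i^{m_i}}{\Gamma(m_i+1)}.
\end{equation}
Takayama, Kuriki and Takemura \cite[Theorem 6]{TKT} proved that $Z(k\beta;p)/\widehat Z(k\beta;p)\to1$ when $k\to\infty$ and $A$, $\beta$, $p$ are fixed.\footnote{We refer to the version of November 2015. The exponent $(n-d)/2$ is misprinted as $n-d$ in Theorem 6 there. It is correct in the formula from which that theorem is derived.}

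The ratio $Z/\widehat Z$ has a probabilistic form.
Let $Y_1,\ldots,Y_n$ be independent Poisson variables with means $m_i$, and put
$$ P=\Pr(AY=\beta),\qquad R(x)=\log\frac{\Gamma(x+1)}{\sqrt{2\pi x}\,(x/e)^x}. $$
Stirling's remainder $R$ is decreasing and $0<R(x)<1/(12x)$.
The monomial $\prod(p_i/m_i)^{u_i}$ is constant on the affine space $Au=\beta$.
Complementary maximal minors of $A$ and $\A$ agree up to sign, so $\det(\A M^{-1}\A^T)=\det(AMA^T)/\prod m_i$.
These two facts give
\begin{equation} \label{eq:ratio}
 Z=P\prod_{i=1}^n\Bigl(\frac{ep_i}{m_i}\Bigr)^{m_i},\qquad
 \frac{Z}{\widehat Z}=P\,\det(2\pi AMA^T)^{1/2}\exp\sum_{i=1}^nR(m_i).
\end{equation}

We ask how far the Gaussian approximation extends when $A$, $\beta$ and $p$ are no longer fixed.
Earlier work gives asymptotic formulas under regularity assumptions, e.g., \cite{BH}, \cite{DLP}, \cite{McC}, and inequalities of van der Waerden type, e.g., \cite{Bar}, \cite{BLP}, \cite{Gur}, \cite{LY}.
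We look for an inequality which always holds and is also asymptotically exact for every $p$.

In section \ref{sec:halving}, we bound $P$ from below by halving a large table repeatedly.
In section \ref{sec:lower}, we deduce for every unimodular $A$ that
\begin{equation} \label{eq:half}
 P\ \ge\ \det\bigl(2\pi A(M+\tfrac12I)A^T\bigr)^{-1/2}.
\end{equation}
Theorem \ref{th:main} gives this with a smaller increment, which tends to the optimal value $5/12$ for large counts, and shows that such an inequality characterizes unimodular matrices.
In section \ref{sec:tables}, we prove that $Z>\widehat Z$ for all two-way tables without structural zeros, with an explicit lower bound on the error (Theorem \ref{th:tables}).
Finally, section \ref{sec:range} gives a matching upper bound (Theorem \ref{th:upper}).
It follows that, for these tables, $Z/\widehat Z\to1$ exactly when $\sum_i1/m_i\to0$ (Corollary \ref{cor:iff}).
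We also show that the relative error in the theorem of \cite{TKT} has the exact order $1/k$ for every $A$, $\beta$ and $p$ (Theorem \ref{th:rate}).

\section{Random Signs and Halving} \label{sec:halving}

Unimodularity enters through the Hoffman--Kruskal theorem \cite[Chapter 19]{Sch}:
if $A$ is unimodular and $v,v',y$ are integer vectors, then the polytope $\{x\,|\,v\le x\le v',\ Ax=y\}$ has integer vertices.
In the first two lemmas $A$ is any unimodular integer matrix of rank $d$. We do not need $d<n$ or the condition on the row space.

For $w\in\N^n$, take a list containing $w_i$ copies of $a_i$ for each $i$.
Give the members of the list independent fair signs, let $T_w$ be the signed sum, and put
$$ q(w)=\Pr(T_w=0). $$
We call $w$ {\it Eulerian} if $Aw\in2\Z^d$.
The proof of the next lemma adapts the argument of Csikv\'ari and Imolay \cite[Theorem 1.11]{CI}, who proved (\ref{eq:mode}) below for orientations of graphs and $z=0$.

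\begin{lemma} \label{lm:signs}
Let $w$ be Eulerian. Then $q(w)>0$ and the following hold.
\begin{enumerate}
\item If $v\ge w$, or if $v\ge w-e_i\ge0$ for a unit vector $e_i$, then $q(v)\le q(w)$.
\item Given $T_w=0$, the sum $X_i$ of the signs of the copies of $a_i$ has mean $0$ and variance at most $w_i$.
\end{enumerate}
\end{lemma}

{\it Proof}\/.
The polytope $\{u\,|\,0\le u\le w,\ Au=Aw/2\}$ contains $w/2$, hence an integer point $u$.
Giving the plus sign to $u_i$ copies of $a_i$ and the minus sign to the others shows that $q(w)>0$.

For a list $L$ of columns of $A$, let $N_L(y)$ be the number of signings with sum $y$.
Suppose that the sum of $L$ is congruent modulo $2$ to a vector $z\in\{0,a_1,\ldots,a_n\}$.
We claim that
\begin{equation} \label{eq:mode}
 N_L(y)\le N_L(z)\quad\mbox{for all }y.
\end{equation}
First, $N_L(z)\ge1$. This follows from the preceding paragraph, applied to $L$ if $z=0$ and to $L$ with $z$ appended otherwise.
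Next, $N_L(y)^2=N_L(y)N_L(-y)$ counts pairs of signings with sums $y$ and $-y$.
Such a pair amounts to the sublist $K$ on which the two agree, a signing of $K$ with sum $0$, and a signing of $L\setminus K$ with sum $y$. Hence
$$ N_L(y)^2-N_L(y)=\sum_{K\ne\emptyset}N_K(0)\,N_{L\setminus K}(y). $$
If $N_K(0)>0$, then the sum of $L\setminus K$ is again congruent to $z$.
By induction on the length of $L$, the right-hand side is largest at $y=z$.
Since $N_L(z)\ge1$, we obtain (\ref{eq:mode}).

If $v\ge w$, conditioning on the extra signs gives $q(v)\le\max_y\Pr(T_w=y)=q(w)$.
If $v\ge w-e_i\ge0$, it gives $q(v)\le\Pr(T_{w-e_i}=a_i)=q(w)$.
For item 2, fix two copies of $a_i$.
The event that $T_w=0$ and their signs are equal has probability $\frac12\Pr(T_{w-2e_i}=2a_i)$.
With opposite signs the probability is $\frac12\Pr(T_{w-2e_i}=0)$.
By (\ref{eq:mode}), the conditional covariance of the two signs is at most $0$.
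The conditional mean of each sign is $0$ by symmetry.
\qed

\medbreak
For an even integer $v\ge0$, put $b(v)=2^{-v}\binom{v}{v/2}$ and $g(v)=b(v)^{-2}$. Then
\begin{equation} \label{eq:wallis}
 g(v)\le\frac\pi2\Bigl(v+\frac12+\frac1{7(v+1)}\Bigr).
\end{equation}
For $v=0,2$ this reads $1\le9\pi/28$ and $4\le107\pi/84$.
For the other cases put $B(x)=x+1/(2x)$ and $t=2v+3$.
We have $g(v+2)/g(v)=(t+1)^2/(t-1)^2$ and $(t+1)^2B(t-2)-(t-1)^2B(t+2)=18/(t^2-4)>0$.
Thus $g(v)/B(2v+1)$ increases, and its limit is $\pi/4$ by Wallis' formula.
This gives $g(v)\le\frac\pi2(v+\frac12+\frac1{8v+4})$, which implies (\ref{eq:wallis}) for $v\ge4$.

We now use the method by which Vaaler \cite{Vaa} bounded sections of a cube.
One probability density is {\it more peaked} than another if it gives at least as much mass to every closed convex set symmetric about $0$.
Kanter's theorem \cite[Corollary 3.2]{Kan} states that if $f_i$, $\phi_i$ are even log-concave densities and each $f_i$ is more peaked than $\phi_i$, then $\prod f_i(x_i)$ is more peaked than $\prod\phi_i(x_i)$.

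\begin{lemma} \label{lm:peaked}
If all entries of $v\in\N^n$ are even, then $q(v)\ge\det(A\,\diag(g(v_i))A^T)^{-1/2}$.
\end{lemma}

{\it Proof}\/.
Let $f_i(x)=\cos^{v_i}(\pi x)$ for $|x|<1/2$ and $f_i(x)=0$ otherwise, and let $\phi_i(x)=\exp(-\pi g(v_i)x^2)$.
The set $\{t\in\R^d\,|\,|a_i\cdot t|<1/2\mbox{ for all }i\}$ injects into $\R^d/\Z^d$.
Fourier inversion for $T_v/2$ therefore gives
$$ q(v)=\int_{\R^d/\Z^d}\prod_i\cos^{v_i}(\pi a_i\cdot t)\,dt\ \ge\ \int_{\R^d}\prod_if_i(a_i\cdot t)\,dt. $$
Both $f_i$ and $\phi_i$ are even and log-concave with integral $b(v_i)$.
The function $-x^{-2}\log f_i(x)$ is non-decreasing for $x>0$, because $-\log\cos$ has non-negative Taylor coefficients.
So $f_i-\phi_i$ is first non-negative and then non-positive on $(0,\infty)$, and $f_i/b(v_i)$ is more peaked than $\phi_i/b(v_i)$.

Apply Kanter's theorem to the closed $\varepsilon$-neighborhood of ${\rm Im}\,A^T$, divide by $\varepsilon^{n-d}$, and let $\varepsilon\to0$.
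The function $\prod f_i(x_i)$ is bounded, has bounded support, and is continuous at almost every point of ${\rm Im}\,A^T$.
In the limit we obtain
$$ \int_{\R^d}\prod_if_i(a_i\cdot t)\,dt\ \ge\ \int_{\R^d}\prod_i\phi_i(a_i\cdot t)\,dt=\det(A\,\diag(g(v_i))A^T)^{-1/2}. $$
\qed

\medbreak
The next proposition connects $q$ with $P$.
Its tower of doublings is in the spirit of Csikv\'ari's use of $2$-lifts for counting matchings \cite{Csi}.

\begin{proposition} \label{prop:halving}
Let $A$ be unimodular. For each $J\ge1$ there are random vectors $W_0,\ldots,W_J\in\N^n$ with $AW_l=2^l\beta$ and the following properties.
\begin{enumerate}
\item $E[W_l]=2^lm$ and ${\rm Var}(W_{l,i})\le2^lm_i$.
\item $\sum_{l=1}^J4^{-l}\Pr(W_{l,i}\mbox{ is odd})\le1/4$ for every $i$.
\item $\log P\ge\sum_{l=1}^J2^{-l}E[\log q(W_l)]-o(1)$ as $J\to\infty$.
\end{enumerate}
\end{proposition}

{\it Proof}\/.
By the Hoffman--Kruskal theorem, $2^Jm$ is the mean of a random integer vector $W_J$ with $AW_J=2^J\beta$ and $\lfloor2^Jm\rfloor\le W_J\le\lceil2^Jm\rceil$.
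It satisfies item 1.
For $l\ge1$ the vector $W_l$ is Eulerian.
Given $W_l=w$, draw signs conditionally on $T_w=0$, and let $W_{l-1,i}$ be the number of copies of $a_i$ with the plus sign.
Then $W_{l-1}=(W_l+X)/2$ with $X$ as in Lemma \ref{lm:signs}, and item 1 follows by downward induction.

Given $W_l$, the vectors $W_{l-1}$ and $W_l-W_{l-1}$ have the same law.
If $W_{l,i}$ is odd, then $W_{l-1,i}$ is therefore odd with conditional probability $1/2$.
Writing $\omega_l=\Pr(W_{l,i}\mbox{ is odd})$, we get $\omega_l/2\le\omega_{l-1}\le1-\omega_l/2$.
Hence $\omega_l\le2^{l-1}(1-\omega_1)$ for $l\ge2$, and $\sum_l4^{-l}\omega_l\le\omega_1/4+(1-\omega_1)/4$.
This is item 2.

Let $\nu_l$ be the product Poisson law with mean $2^lm$, and let $\Delta_l$ be the relative entropy of the law of $W_l$ with respect to $\nu_l$.
For $Au=Au'=2^{l-1}\beta$ and $w=u+u'$, put $c=\prod_i2^{-w_i}\binom{w_i}{u_i}$. Then
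$$ \Pr(W_{l-1}=u,\ W_l-W_{l-1}=u')=\frac{c\,\Pr(W_l=w)}{q(w)},\qquad \nu_{l-1}(u)\nu_{l-1}(u')=c\,\nu_l(w). $$
So this pair has relative entropy $\Delta_l-E[\log q(W_l)]$ with respect to $\nu_{l-1}\times\nu_{l-1}$.
Relative entropy with respect to a product law is at least the sum of those of the marginals. Thus
$$ 2\Delta_{l-1}\le\Delta_l-E[\log q(W_l)]. $$
Multiply by $2^{-l}$ and sum over $l$.
We have $\Delta_0\ge-\log P$, since $W_0$ lies in a set of $\nu_0$-measure $P$.
We have $\Delta_J\le E[-\log\nu_J(W_J)]=O(J)$ by Stirling's formula.
Item 3 follows.
\qed

\medbreak
We write $G\preceq B$ when $B-G$ is positive semidefinite.

\begin{lemma} \label{lm:logdet}
Fix a positive definite $d\times d$ matrix $B$.
If random positive definite matrices $G_l$ satisfy $\sum_{l=1}^J4^{1-l}E[G_l]\preceq B$, then
$$ \sum_{l=1}^J2^{-l}E[\log\det G_l]\le\log\det B+o(1)\quad(J\to\infty), $$
where the $o(1)$ term depends only on $J$ and $B$.
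\end{lemma}

{\it Proof}\/.
By concavity, $\log\det G_l\le\log\det(2^{l-2}B)+2^{2-l}\,{\rm tr}(B^{-1}G_l)-d$.
Sum with the weights $2^{-l}$ and use $\sum_{l\ge1}2^{-l}=1$, $\sum_{l\ge1}(l-2)2^{-l}=0$.
\qed

\section{Gaussian Lower Bound and Unimodularity} \label{sec:lower}

We begin with an example which limits what can be true.

\begin{example}\rm \label{ex:cycle}
Let $A$ be the vertex-edge incidence matrix of a cycle of length $2h$, $h\ge2$, with one row deleted.
It is unimodular and describes an $h\times h$ table with two admissible cells in each row and column.
Take $x\in\N+\frac12$, $\beta=2x{\bf 1}$ and $p={\bf 1}$.
Then $m=x{\bf 1}$, $\det(AA^T)=2h$, and the solutions of $Au=\beta$ are $(j,2x-j,j,2x-j,\ldots)$. Hence
$$ P=\sum_{j=0}^{2x}\Bigl(\frac{e^{-2x}x^{2x}}{j!\,(2x-j)!}\Bigr)^h. $$
When $h\to\infty$ the terms $j=x\pm\frac12$ dominate, and
\begin{equation} \label{eq:cycle}
 \lim_{h\to\infty}P^{-1/h}=(e/x)^{2x}\,(x+\tfrac12)\,\Gamma(x+\tfrac12)^2=2\pi\bigl(x+\tfrac5{12}+O(1/x)\bigr).
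\end{equation}
Here we used $\Gamma(x+\frac12)^2=2\pi(x/e)^{2x}\exp(-\frac1{12x}+O(x^{-3}))$.
For $x=1/2$ we also find $Z/\widehat Z=2(\pi/4)^h\sqrt{2h/\pi}$, which is less than $1$ for $h\ge6$ and tends to $0$.
So $\widehat Z$ itself is not a lower bound for all unimodular $A$, even up to a constant factor.
\end{example}

The increment $5/12$ in this example is asymptotically the worst possible.

\begin{theorem} \label{th:main}
For a function $\delta:\R_{>0}\to\R_{\ge0}$, consider the inequality
\begin{equation} \label{eq:main}
 Z(\beta;p)\ \ge\ \det\Bigl(2\pi A\,\diag\bigl(m_i+\delta(m_i)\bigr)A^T\Bigr)^{-1/2}\ \prod_{i=1}^n\Bigl(\frac{ep_i}{m_i}\Bigr)^{m_i},
\end{equation}
where $\beta\in\N A\cap{\rm int}(\R_{\ge0}A)$ and $p\in\R_{>0}^n$.
\begin{enumerate}
\item If $A$ is unimodular, then (\ref{eq:main}) holds for all such $\beta$ and $p$ with
$$ \delta(x)=\frac5{12}+\frac1{21(x+1)}<\frac12. $$
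\item If (\ref{eq:main}) holds for all unimodular $A$ and all $\beta$, $p$, then $\limsup_{x\to\infty}\delta(x)\ge5/12$.
\item If $A$ is not unimodular and $\delta$ is bounded, then (\ref{eq:main}) fails for some $\beta$ and $p$.
\end{enumerate}
\end{theorem}

For bounded $\delta$, the right-hand side of (\ref{eq:main}) at $k\beta$ is asymptotic to $\widehat Z(k\beta;p)$, and hence to $Z(k\beta;p)$.
In this sense the bound of item 1 is asymptotically exact for every $p$.

\medbreak
{\it Proof of Theorem \ref{th:main}}\/.
Take $W_l$ from Proposition \ref{prop:halving}, and obtain $V_l$ from $W_l$ by adding $1$ to each odd entry.
Put $G_l=A\,\diag(g(V_{l,i}))A^T$.
For $l\ge1$, Lemmas \ref{lm:signs} and \ref{lm:peaked} give $q(W_l)\ge q(V_l)\ge(\det G_l)^{-1/2}$.

For $y\ge1$ and $a>0$ we have
$$ \frac1y=\frac1a-\frac{y-a}{a^2}+\frac{(y-a)^2}{a^2y}\le\frac1a-\frac{y-a}{a^2}+\frac{(y-a)^2}{a^2}. $$
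Take $y=W_{l,i}+1$ and $a=2^lm_i+2$.
By item 1 of the proposition, $E[1/y]\le2/a\le1/(m_i+1)$ for $l\ge1$.
Together with (\ref{eq:wallis}) and item 2 of the proposition, this yields
\begin{align*}
 \sum_{l=1}^J4^{1-l}E[g(V_{l,i})]
 &\le2\pi\sum_{l=1}^J4^{-l}\Bigl(2^lm_i+\Pr(W_{l,i}\mbox{ is odd})+\frac12+\frac1{7(m_i+1)}\Bigr)\\
 &\le2\pi\Bigl(m_i+\frac14+\frac16+\frac1{21(m_i+1)}\Bigr).
\end{align*}
Thus Lemma \ref{lm:logdet} applies with $B=2\pi A\,\diag(m_i+\delta(m_i))A^T$.
Letting $J\to\infty$ in item 3 of the proposition gives $P\ge(\det B)^{-1/2}$.
By (\ref{eq:ratio}), this proves 1.

Let us show 2.
In Example \ref{ex:cycle}, the inequality (\ref{eq:main}) reads $P^{-2}\le2h\,(2\pi(x+\delta(x)))^{2h-1}$.
Take the $2h$-th root and let $h\to\infty$.
By (\ref{eq:cycle}), $\delta(x)\ge5/12+O(1/x)$ for $x\in\N+\frac12$.

Finally, suppose that $A$ is not unimodular, say $|\det(a_1,\ldots,a_d)|>1$.
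The columns of $A$ generate $\Z^d$, so some $a_j$ is not an integer combination of $a_1,\ldots,a_d$.
For a large integer $t$, the vector $\beta=a_j+t(a_1+\cdots+a_d)$ equals $Ax$, where $x=(x_1,\ldots,x_d,0,\ldots,0)$ is not integral and $x_1,\ldots,x_d>0$.
In particular, $\beta\in\N A\cap{\rm int}(\R_{\ge0}A)$.
No integer solution of $Au=\beta$ is supported in $\{1,\ldots,d\}$, so $Z(\beta;x)=0$.
Let $p$ tend to $x$ through positive solutions of $Ap=\beta$.
Then $m=p$, the left-hand side of (\ref{eq:main}) tends to $0$, and the right-hand side stays away from $0$.
\qed

\medbreak
{\it Remark} 1.
The point $x$ in the last paragraph is a vertex of the polytope $\{x\ge0\,|\,Ax=\beta\}$ lying outside the Newton polytope of $Z$.
The obstruction to (\ref{eq:main}) is thus the same gap that restricts the image of the moment map in \cite[Theorem 1]{TKT}.

\medbreak
{\it Remark} 2.
Put $f(c)=e^{-c}c^c/c!$.
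For a two-way table with row sums $r_i$, column sums $c_j$ and total $N$, the polynomial $Z$ is a multiple of the permanent of a block matrix \cite{Bar}.
The van der Waerden inequality \cite{Ego}, \cite{Fal} then gives $P\ge\prod f(r_i)\prod f(c_j)/f(N)$.
Along $k\beta$ this bound is too small by the limiting factor $\prod(1-\varrho_i^2)^{-1/2}$, where the $\varrho_i$ are the non-trivial canonical correlations of $m$.
It is therefore asymptotically exact only under independence.
This factor appears in the limit theorems of \cite{McC}, \cite{OS} and \cite{DLP}.
Gurvits' capacity method \cite{Gur} has been extended to the counting of tables \cite{BLP} and, recently, of lattice points in totally unimodular polytopes \cite{LY}.
As far as we know, (\ref{eq:main}) is the first bound that holds for all $p$ and all unimodular $A$ and retains the exact Gaussian constant.
It does not contain the van der Waerden inequality, which can be much stronger when many $m_i$ are small.

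\section{Two-Way Contingency Tables} \label{sec:tables}

In this section $A$ describes an $r\times s$ table without structural zeros, where $r,s\ge2$.
Its rows give the $s$ column sums $c_j\ge1$ and the first $r-1$ row sums, and we index the cells by pairs $(i,j)$.
In contrast with Example \ref{ex:cycle}, the unmodified formula (\ref{eq:Zhat}) is now a lower bound.

\begin{theorem} \label{th:tables}
For every $r\times s$ table without structural zeros, $r,s\ge2$, with any positive margins and any $p\in\R_{>0}^{rs}$,
$$ \log\frac{Z}{\widehat Z}\ \ge\ \frac1{2000}\sum_{i,j}\frac1{m_{ij}+1}\ >\ 0. $$
\end{theorem}

{\it Proof}\/.
We may assume $r\le s$.
For weights $x=(x_{ii'})_{i<i'}$ on the pairs of rows, put $L(x)=\sum_{i<i'}x_{ii'}(e_i-e_{i'})(e_i-e_{i'})^T$.
For an $r\times r$ matrix, $\dett$ denotes the determinant after the last row and column are deleted.
Let $m_{\cdot j}$ be the $j$-th column of $m$, and put
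$$ Q_j=\diag(m_{\cdot j})-m_{\cdot j}m_{\cdot j}^T/c_j,\qquad Q=\sum_jQ_j. $$
Taking a Schur complement gives $\det(AMA^T)=\dett Q\cdot\prod_jc_j$.

We first improve the bound on $q$ by treating the columns exactly.
Let $Aw=2^l\beta$ with $l\ge1$, and put $K_j=2^lc_j$.
The signs have sum zero in every column with probability $\prod_jb(K_j)$.
Given this event, they can be generated as follows: match the $K_j$ items of each column uniformly at random, and give each pair opposite signs by a fair coin.
Let $G_{ii'}$ be the number of pairs joining the rows $i<i'$. Then
$$ q(w)=E[q'(G)]\prod_jb(K_j). $$
Here $q'$ is the function $q$ for the unimodular matrix whose columns are the vectors $e_i-e_{i'}$ with the last coordinate deleted.
The vector $G$ is Eulerian, because the row sums of $w$ are even.

We round $G$ to a vector $V$ with even entries.
If $r=2$, then $G$ is even and we take $V=G$.
If $r=3$, the three entries of $G$ have the same parity. We keep them if they are even. If they are odd, we subtract $1$ from a uniformly chosen entry and add $1$ to the other two.
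If $r\ge4$, we add $1$ to each odd entry.
Lemmas \ref{lm:signs} and \ref{lm:peaked} give $q'(G)\ge(\dett L(g(V)))^{-1/2}$, with $g$ applied entrywise.
By (\ref{eq:wallis}),
$$ E[g(V_{ii'})\,|\,G]\le\frac\pi2(G_{ii'}+\kappa),\qquad
 \kappa=\frac9{14}\ \ (r=2),\quad \kappa=1\ \ (r=3),\quad \kappa=\frac{11}7\ \ (r\ge4). $$
Since $E[G_{ii'}]=\sum_jw_{ij}w_{i'j}/(K_j-1)$, we have
$$ E[L(G)]=\sum_j\frac{K_j\,\diag(w_{\cdot j})-w_{\cdot j}w_{\cdot j}^T}{K_j-1}. $$
Now take $w=W_l$ and write $V_l$ for the resulting $V$.
The last matrix is concave in $w$, so its mean is $\preceq2^l\sum_j(1+\frac1{K_j-1})Q_j$.
Using $K_j-1\ge2^{l-1}(2c_j-1)$, we obtain
$$ \sum_{l=1}^J4^{1-l}E[L(g(V_l))]\preceq2\pi(Q+H),\qquad H=\sum_j\frac{2Q_j}{3(2c_j-1)}+\frac\kappa3L({\bf 1}). $$
With $f$ as in Remark 2, we have $b(2c)=f(c)^2/f(2c)$.
Therefore $\sum_{l\ge1}2^{-l}\log b(2^lc)$ telescopes to $\log f(c)=-R(c)-\frac12\log(2\pi c)$.
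Proposition \ref{prop:halving}, Jensen's inequality and Lemma \ref{lm:logdet} now give $P\ge\dett(2\pi(Q+H))^{-1/2}\prod_jf(c_j)$.
By (\ref{eq:ratio}), this means
\begin{equation} \label{eq:columns}
 \Bigl(\frac{Z}{\widehat Z}\Bigr)^2\ \ge\ \frac{\dett Q}{\dett(Q+H)}\exp\Bigl(2\sum_{i,j}R(m_{ij})-2\sum_jR(c_j)\Bigr).
\end{equation}

Put $\theta=0.158$, so that $1/(2\pi)>\theta+0.001$.
Lemma \ref{lm:stirling} below gives $e^{2R(x)}\ge(1+\theta/x)\exp\frac1{1000(x+1)}$.
In view of (\ref{eq:columns}), it remains to prove
\begin{equation} \label{eq:goal}
 \frac{\dett(Q+H)}{\dett Q}\le\prod_jF_j,\qquad F_j=e^{-1/(6c_j)}\prod_i\Bigl(1+\frac\theta{m_{ij}}\Bigr).
\end{equation}
The diagonal entries of $Q_j$ are at most $c_j/4$. Hence
\begin{equation} \label{eq:Hii}
 H_{ii}\le\frac{\kappa(r-1)}3+\sum_j\Bigl(\frac1{12}+\frac1{12(2c_j-1)}\Bigr)\le\frac{\kappa(r-1)}3+\frac s6.
\end{equation}

Suppose first that $s\ge3$.
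Then (\ref{eq:Hii}) gives $H_{ii}\le\tau s^2$, where $\tau=0.08$, $0.13$, $0.14$ for $r=2$, $r=3$, $r\ge4$, respectively.
Let $D$ be the diagonal matrix with $D_{ii}=s^{-2}\sum_j1/m_{ij}$.
For $x\in\R^r$, put $y_j=\sum_im_{ij}x_i/c_j$. If $v\perp{\bf 1}$, then
$$ v\cdot x=\frac1s\sum_{i,j}v_i(x_i-y_j),\qquad x^TQx=\sum_{i,j}m_{ij}(x_i-y_j)^2. $$
The Cauchy--Schwarz inequality gives $(v\cdot x)^2\le(v^TDv)(x^TQx)$.
Taking $x=Q^+v$, where $Q^+$ is the inverse of $Q$ on ${\bf 1}^\perp$, we get $v^TQ^+v\le v^TDv$.
Since $H{\bf 1}=0$, this and Hadamard's inequality yield
\begin{align*}
 \frac{\dett(Q+H)}{\dett Q}&=\det(I+H^{1/2}Q^+H^{1/2})\le\det(I+D^{1/2}HD^{1/2})\\
 &\le\prod_i(1+D_{ii}H_{ii})\le\prod_{i,j}\Bigl(1+\frac\tau{m_{ij}}\Bigr).
\end{align*}
For each column, the inequality $\log(y/x)\ge2(y-x)/(y+x)$ for $y\ge x>0$ and convexity give
$$ \sum_i\log\frac{m_{ij}+\theta}{m_{ij}+\tau}\ \ge\ \sum_i\frac{\theta-\tau}{m_{ij}+0.15}\ \ge\ \frac{r^2(\theta-\tau)}{c_j(1+0.15r)}\ \ge\ \frac1{6c_j}. $$
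The last step is $6r^2(\theta-\tau)\ge1+0.15r$.
It reads $1.872\ge1.3$ for $r=2$, $1.512\ge1.45$ for $r=3$, and $0.108r^2\ge1+0.15r$ for $r\ge4$.
This proves (\ref{eq:goal}) for $s\ge3$.

Finally, let $r=s=2$.
Put $\sigma_j=m_{1j}m_{2j}/c_j\le c_j/4$.
The left-hand side of (\ref{eq:goal}) is $1+H_{11}/(\sigma_1+\sigma_2)$.
Let $\alpha=0.182$ and $\lambda=\theta-\alpha/4=0.1125$.
Then $e^{1/(6c_j)}\le1+\alpha/c_j$ and $\alpha\lambda<\theta^2$, so
$$ e^{1/(6c_j)}\Bigl(1+\frac\lambda{\sigma_j}\Bigr)\le1+\frac\theta{\sigma_j}+\frac{\theta^2}{c_j\sigma_j}=\prod_i\Bigl(1+\frac\theta{m_{ij}}\Bigr). $$
Thus $F_j\ge1+\lambda/\sigma_j$. It follows that
$$ (F_1F_2-1)(\sigma_1+\sigma_2)\ \ge\ \sum_j\Bigl(2\lambda+\frac{4\lambda^2}{c_j}\Bigr)\ \ge\ \sum_j\Bigl(\frac4{21}+\frac1{12(2c_j-1)}\Bigr)\ \ge\ H_{11}. $$
The middle inequality holds termwise: use $0.2756>23/84$ if $c_j=1$, and $0.225>55/252$ if $c_j\ge2$.
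The last one is (\ref{eq:Hii}). This proves (\ref{eq:goal}).
\qed

\medbreak
The proof used the following form of Stirling's inequality, which we need for all $x>0$.

\begin{lemma} \label{lm:stirling}
$e^{2R(x)}\ge1+1/(2\pi x)$ for $x>0$.
\end{lemma}

{\it Proof}\/.
Put $\rho=1/(2\pi)$. Binet's formula gives
$$ F(x):=2R(x)-\log\Bigl(1+\frac\rho x\Bigr)=\int_0^\infty e^{-xt}\chi(t)\,dt,\qquad t\chi(t)=\frac2{e^t-1}-\frac2t+e^{-\rho t}. $$
The function $\chi$ is integrable and $F(0+)=0$, so $\int_0^\infty\chi=0$.
For $t>0$, $\chi$ has the sign of $\Phi(t)=t(e^t-1)-2e^{\rho t}(e^t-1-t)$.
A sum of distinct real exponentials with non-zero polynomial coefficients of degrees $d_j$ has fewer than $\sum(d_j+1)$ real zeros, counted with multiplicity \cite[Part V, Problem 75]{PS}.
So $\Phi$ has at most six.
We have $\Phi(t)\sim(\frac16-\rho)t^3$ at $0$, $\Phi(-\infty)=+\infty$ and $\Phi(+\infty)=-\infty$.
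Hence $\Phi$ has a triple zero at $0$, a negative zero, and an odd number of positive zeros.
Therefore it has exactly one positive zero $t_0$, and $F(x)=\int_0^\infty(e^{-xt}-e^{-xt_0})\chi(t)\,dt\ge0$.
\qed

\medbreak
We have not optimized the constant $1/2000$.
For large tables, Theorem \ref{th:main} gives an asymptotically sharp coefficient.

\begin{corollary} \label{cor:large}
Under the assumptions of Theorem \ref{th:tables},
$$ \log\frac Z{\widehat Z}\ \ge\ \Bigl(1-\pi\,\frac{r+s-1}{rs}\Bigr)\sum_{i,j}R(m_{ij}). $$
When $p={\bf 1}$, the left-hand side is less than $\sum_{i,j}R(m_{ij})$.
\end{corollary}

{\it Proof}\/.
Let $\Pi$ be the orthogonal projection onto ${\rm Im}\,A^T$.
By symmetry its diagonal entries all equal $d/n=(r+s-1)/(rs)$.
For a positive diagonal matrix $X$ we have $A^T(AXA^T)^{-1}A\preceq X^{-1}$, and hence $A^T(AXA^T)^{-1}A\preceq\Pi X^{-1}\Pi$.
Taking traces with $X=M+tI$ gives $\frac{\partial}{\partial t}\log\det(A(M+tI)A^T)\le\frac dn\sum1/(m_{ij}+t)$.
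Integrate over $0\le t\le1/2$, and note that $\log(1+\frac1{2x})\le\pi\log(1+\frac1{2\pi x})\le2\pi R(x)$.
The first claim now follows from (\ref{eq:ratio}) and (\ref{eq:half}).
For $p={\bf 1}$ we have $Z=N!/(\prod r_i!\prod c_j!)$ in the notation of Remark 2, so $\log(Z/\widehat Z)=\sum R(m_{ij})-\sum R(r_i)-\sum R(c_j)+R(N)$.
\qed

\begin{example}\rm
The last example of \cite{TKT} compares $Z$ with $\widehat Z$ for a $2\times4$ table at $k=9,200,300$.
In all three cases $\widehat Z<Z$, as Theorem \ref{th:tables} requires.
At $k=9$ the reported value of $\log(Z/\widehat Z)$ is $1.8052$.
Here $\sum R(m_{ij})$ is about $1.82$, of which $1.77$ comes from the single cell with expected count $0.0049$.
\end{example}

\section{Range of Validity of the Asymptotic Formula} \label{sec:range}

We return to single indices and put $S=\sum_{i=1}^n1/m_i$.

\begin{theorem} \label{th:upper}
If $A$ is unimodular, then $-S/4\le\log(Z/\widehat Z)\le4S$ for all $\beta\in\N A\cap{\rm int}(\R_{\ge0}A)$ and $p\in\R_{>0}^n$.
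\end{theorem}

{\it Proof}\/.
By the Cauchy--Binet formula, $\det(A(M+\frac12I)A^T)\le e^{S/2}\det(AMA^T)$.
With (\ref{eq:ratio}) and (\ref{eq:half}), this gives the lower bound.

For the upper bound, put $\mu_i=m_i+1$ and $\varphi_i(x)=x\log m_i-\log\Gamma(\mu_i+x)+\log\Gamma(\mu_i)$. Then
$$ Z=\prod_i\frac{p_i^{m_i}}{\Gamma(m_i+1)}\ \sum_{u\in\N^n,\,Au=\beta}\exp\sum_i\varphi_i(u_i-m_i). $$
Put $\eta_i=-\varphi_i'(0)$.
The standard bounds on the derivatives of $\log\Gamma$ give $0<\eta_i<\log(\mu_i/m_i)\le(m_i\mu_i)^{-1/2}$ and $\varphi_i''(x)\le-1/(\mu_i+x)$.
Define
$$ \psi_i(x)=4\mu_i\log\Bigl(1+\frac x{2\mu_i}\Bigr)-(2+\eta_i)x $$
for $x>-2\mu_i$, and $\psi_i(x)=-\infty$ otherwise.
It agrees with $\varphi_i$ to first order at $0$, and $\psi_i''(x)=-4\mu_i/(2\mu_i+x)^2\ge-1/(\mu_i+x)$ for $x>-\mu_i$.
So $\varphi_i\le\psi_i$ in this range. Moreover $\psi_i''\ge-4/\mu_i$ for $x\ge-\mu_i$.
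Put $\Psi(x)=\sum_i\psi_i(x_i)$.

We now replace the sum by an integral.
Give ${\rm Ker}\,A$ the Lebesgue measure for which $\Lambda={\rm Ker}\,A\cap\Z^n$ has covolume $1$.
By the Hoffman--Kruskal theorem, the $\Lambda$-translates of $C={\rm Ker}\,A\cap[-1,1]^n$ cover ${\rm Ker}\,A$.
Hence $\zeta(y)=1_C(y)/\#((y+\Lambda)\cap C)$ is an even probability density whose $\Lambda$-translates sum to $1$.
For $x\ge-m$, Taylor's formula gives $\int\Psi(x+y)\zeta(y)\,dy\ge\Psi(x)-2S$.
Applying Jensen's inequality and summing over $x=u-m$, we get
$$ \sum_ue^{\Psi(u-m)}\le e^{2S}\int_{{\rm Ker}\,A}e^{\Psi(x)}dx. $$

We estimate the integral by Ball's form of the Brascamp--Lieb inequality \cite{Ball}.
It states that if unit vectors $v_i$ and numbers $\kappa_i>0$ satisfy $\sum\kappa_iv_iv_i^T=I$, then $\int\prod f_i(v_i\cdot z)^{\kappa_i}dz\le\prod(\int f_i)^{\kappa_i}$ for all integrable $f_i\ge0$.
Put $B=\A\,\diag(1/\mu_i)\A^T$ and substitute $x=\A^TB^{-1/2}z$.
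Then $x_i=\sqrt{\kappa_i\mu_i}\,v_i\cdot z$, where $\sum\kappa_iv_iv_i^T=I_{n-d}$, $\kappa_i\le1$ and $\sum\kappa_i=n-d$.
Indices with $\kappa_i=0$ may be omitted, since $\psi_i(0)=0$.
Take $f_i(t)=\exp(\psi_i(\sqrt{\kappa_i\mu_i}\,t)/\kappa_i)$.
With $a=4\mu_i/\kappa_i$ and $\rho=1+\eta_i/2$, Euler's integral gives
$$ \int f_i=\frac{2\mu_i}{\sqrt{\kappa_i\mu_i}}\,\frac{e^{a\rho}\,\Gamma(a+1)}{(a\rho)^{a+1}}
 =\frac{\sqrt{2\pi}}\rho\,e^{R(a)+a(\rho-1-\log\rho)}\le\sqrt{2\pi}\,\exp\Bigl(\frac1{12a}+\frac{a\eta_i^2}8\Bigr). $$
Therefore $\int e^\Psi\le(2\pi)^{(n-d)/2}(\det B)^{-1/2}e^{S/48+S/2}$.
By the Cauchy--Binet formula, $\det B\ge e^{-S}\det(\A M^{-1}\A^T)$.
Altogether $\log(Z/\widehat Z)\le(2+\frac1{48}+\frac12+\frac12)S\le4S$.
\qed

\medbreak
Since $\sum1/(m_i+1)\to0$ is equivalent to $S\to0$, Theorems \ref{th:tables} and \ref{th:upper} determine when the formula (\ref{eq:Zhat}) is accurate for two-way tables.

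\begin{corollary} \label{cor:iff}
Consider any sequence of $r\times s$ tables without structural zeros, in which $r,s\ge2$, the positive margins and $p$ may all vary.
Then $Z/\widehat Z\to1$ if and only if $S\to0$.
\end{corollary}

As $S\ge(rs)^2/N$, the total count $N$ must grow faster than the square of the number of cells, whatever the odds ratios are.

Our last result does not need unimodularity.
It shows that no choice of the model or the parameters speeds up the convergence in \cite[Theorem 6]{TKT}.

\begin{theorem} \label{th:rate}
Fix any $A$, $\beta$, $p$ as in section \ref{sec:intro}. Then
$$ \lim_{k\to\infty}k\log\frac{Z(k\beta;p)}{\widehat Z(k\beta;p)} $$
exists, is finite, and is at least $(n-d)/(12\max_im_i)>0$.
\end{theorem}

{\it Proof}\/.
At $k\beta$ the expected counts are $km$, and
$$ P=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\exp\Bigl(k\sum_jm_j\bigl(e^{\sqrt{-1}\,a_j\cdot t}-1-\sqrt{-1}\,a_j\cdot t\bigr)\Bigr)dt. $$
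The integrand has modulus less than $1$ for $t\ne0$, because the $a_j$ generate $\Z^d$.
Let $K=M^{1/2}A^T(AMA^T)^{-1}AM^{1/2}$, which is an orthogonal projection of rank $d$.
Let $X$ be a centered Gaussian vector with covariance $K$, and put $y_i=m_i^{-1/2}$.
Laplace's method gives
$$ P\det(2\pi kAMA^T)^{1/2}=1+\frac1kE\Bigl[\frac1{24}\sum_iy_i^2X_i^4-\frac1{72}\Bigl(\sum_iy_iX_i^3\Bigr)^2\Bigr]+o(1/k). $$
We have $E[X_i^4]=3K_{ii}^2$, $E[X_i^3X_j^3]=9K_{ii}K_{jj}K_{ij}+6K_{ij}^3$ and $kR(km_i)\to y_i^2/12$.
Put $z_i=K_{ii}y_i$. By (\ref{eq:ratio}), the limit equals
$$ \frac18\,z^T(I-K)z+\frac1{12}\Bigl(\sum_iy_i^2-\sum_{i,j}K_{ij}^3y_iy_j\Bigr). $$
The first term is non-negative.
The entrywise product of $I-K$, $K$ and $K$ is positive semidefinite by Schur's theorem, so $\sum K_{ij}^3y_iy_j\le\sum K_{ii}^2y_i^2$.
Hence the limit is at least $\sum_i(1-K_{ii}^2)/(12m_i)$.
The claim follows from $0\le K_{ii}\le1$ and $\sum K_{ii}=d$.
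\qed

\end{document}
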